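# Tableaux for Knowing How with Probability Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add chance to the multi-agent logic of strategically *knowing how*. The new operators compare a rational threshold with the value of an unbounded *until* or *weak until* goal, and can be nested freely with each other and with *knowing that*. As in the qualitative logic, an adversary resolves nondeterminism and the agent's uncertainty at every step. We prove that satisfiability and finite satisfiability are PSPACE-complete for two or more agents, and are in ∃ℝ for one agent.

The proof also decides the satisfiability of probabilistic alternating-time temporal logic over finite two-player concurrent stochastic games, provided that coalitions are single players, thresholds refer to game values, and there are no step bounds. This problem is in ∃ℝ, and polynomially many states suffice for a model. The adversary is essential: the one-agent reachability fragment is NP-complete, but becomes undecidable over Markov decision processes.

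## 1 Introduction

Logics of *knowing how* treat the possession of a successful plan as a modality [19]. In the logic of Fervari, Herzig, Li and Wang [9], an agent knows how to achieve $\varphi$ if she has a strategy, based only on what she knows, all of whose executions end with her knowing $\varphi$. Li [14] gave a tableau procedure for the multi-agent version and proved that satisfiability is PSPACE-complete. For the logic of linear plans of [19], it is NP-complete [1].

These logics recognise only plans that cannot fail. In planning under uncertainty, one usually asks instead whether the agent can succeed with probability at least $q$. Castro, D'Argenio and Fervari [4] study model checking for probabilistic logics of knowing how. Naumov and Ros [16] axiomatize one-step probabilistic abilities. The probabilistic alternating-time μ-calculus [17] has a decidable satisfiability problem, but its thresholds also apply to single steps.

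Thresholds on whole executions are available in probabilistic alternating-time temporal logic, PATL [5, 13]. Its empty-coalition fragment amounts to PCTL, for which Chodil and Kučera [6] proved both satisfiability and finite satisfiability undecidable. Known decidability results for unbounded PCTL operators restrict the thresholds to 0 and 1 [2] or restrict the shape of formulas [12].

We show that knowing how needs neither restriction. Throughout, temporal operators have no step bounds, and thresholds are compared with the value of a game.

- Satisfiability and finite satisfiability of probabilistic knowing how are PSPACE-complete for two or more agents. For one agent they are in ∃ℝ, the class of problems reducible to the existential theory of the reals (Theorem 17).
- Over finite two-player concurrent stochastic games, satisfiability of PATL with the coalitions $\{1\}$ and $\{2\}$ is in ∃ℝ. A satisfiable formula with $m$ subformulas has a model with $O(m^4)$ states (Theorem 19).
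- With one agent and reachability goals only, satisfiability and finite satisfiability are NP-complete (Theorem 18). Over Markov decision processes, both are undecidable (Theorem 22).

To our knowledge, these are the first decidability results for satisfiability in a logic of strategic ability with freely nested, arbitrary rational thresholds on unbounded goals.

Our starting point is Li's rule $(R\neg Kh)$, which confronts one ability with one inability and creates a node with only two formulas. The same pairwise principle underlies the NP bounds for monotone modal logics of Vardi [18] and of Hausmann and Schröder [11]. We show that it has a quantitative form. An ability and an inability constrain each other through a convex region of the plane, and polynomially many nodes suffice to generate these regions. The main difficulty is to prevent promises of reaching a goal from justifying each other in a circle, especially when optimal probabilities are not attained.

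Section 2 defines the logic. Section 3 introduces tableaux and proves soundness. Section 4 proves completeness and the complexity bounds. Section 5 treats Markov decision processes, and Section 6 concludes.

## 2 The logic of knowing how with probability thresholds

**Definition 1 (Language).** Formulas are given by
$$\varphi::=\bot\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid Kh_i^{\rhd q}(\varphi\,\mathsf U\,\varphi)\mid Kh_i^{\rhd q}(\varphi\,\mathsf W\,\varphi),$$
where $p$ is a letter, $i$ is an agent and $q$ is rational. The threshold $\rhd q$ is either $\ge q$ with $0<q\le1$, or $>q$ with $0\le q<1$.

Thresholds are written in binary. Repeated subformulas may be shared in the input.

**Definition 2 (Models).** A model $M$ consists of a nonempty set $W$ of states, a valuation, and for each agent $i$ an equivalence relation $\sim_i$ and a set $A_i$ of actions. For each action $a$ and state $w$, it specifies a set $R_a(w)$ of countably supported probability distributions on $W$.

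An action $a\in A_i$ is *available* at a $\sim_i$-class $s$ if $R_a(w)\ne\emptyset$ for all $w\in s$. Every class must have an available action. The model is *finite* if $W$ is finite.

We write $R_a(s)$ for $\bigcup_{w\in s}R_a(w)$ and regard its members as distributions on the $\sim_i$-classes. Agent $i$ plays against *nature* on these classes. At $s$, she picks an available action $a$, nature picks $\mu\in R_a(s)$, and the next class is drawn from $\mu$. Strategies may depend on the sequence of classes visited so far.

**Definition 3 (Semantics).** The Boolean connectives and $K_i$ have their usual meaning. A play $s_0s_1\cdots$ satisfies $\varphi\,\mathsf U\,\psi$ if, for some $k\ge1$, $K_i\psi$ holds at $s_k$ and $K_i\varphi$ holds at $s_1,\dots,s_{k-1}$. It satisfies $\varphi\,\mathsf W\,\psi$ if it satisfies $\varphi\,\mathsf U\,\psi$ or $K_i\varphi$ holds at all $s_k$ with $k\ge1$. Put
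$$\mathrm{val}_i(\theta,s)=\sup_\sigma\inf_\tau\ \Pr\nolimits_s^{\sigma,\tau}(\theta),$$
where $\sigma$ ranges over strategies of $i$ and $\tau$ over strategies of nature. Then $M,w\models Kh_i^{\rhd q}\theta$ iff $\mathrm{val}_i(\theta,[w]^i)\rhd q$, where $[w]^i$ is the $\sim_i$-class of $w$.

Both path operators skip the current class, so $\bot\,\mathsf U\,\varphi$ means "next $\varphi$". The versions that include the current class are definable. In particular, we put
$$Kh_i^{\rhd q}\varphi:=K_i\varphi\vee Kh_i^{\rhd q}(\top\,\mathsf U\,\varphi).$$
The *reachability fragment* allows only path formulas of the form $\top\,\mathsf U\,\varphi$.

If all distributions are point masses, then $Kh_i^{\ge1}\varphi$ is the operator of [9, 14], since memoryless strategies suffice in reachability games. With finitely many states, actions and distributions, the supremum in Definition 3 is attained [7].

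Satisfiability and finite satisfiability differ. Consider $Kh_i^{\ge1}Kh_i^{>0}p\wedge\neg Kh_i^{>0}p$. It holds if nature first chooses $k\ge1$ and the agent then gets one chance, of size $1/k$, to reach $p$. It has no finite model, because in a finite model the positive values are bounded away from zero.

We next describe the agent and nature symmetrically, each minimizing a probability of failure. Fix $M$ and $i$, and let $S$ be the set of $\sim_i$-classes. For bounded $f:S\to\mathbb R$, write $\mu(f)$ for its expectation and put
$$T_+f(s)=\inf_a\sup_{\mu\in R_a(s)}\mu(f),\qquad T_-f(s)=\sup_a\inf_{\mu\in R_a(s)}\mu(f),$$
where $a$ ranges over the available actions. Both operators are monotone, and for constants $x\ge0$ and $y$,
$$T_\pm(y+xf)=y+xT_\pm f,\qquad T_\pm(y-xf)=y-xT_\mp f.\tag{1}$$

**Definition 4 (Goals and risks).** A path formula $\theta=\varphi\,\mathsf U\,\psi$ or $\theta=\varphi\,\mathsf W\,\psi$ determines two *$i$-goals*.

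- The agent's goal is *won* where $K_i\psi$ holds, *active* where $K_i\varphi\wedge\neg K_i\psi$ holds, and *lost* elsewhere. It is a *reach goal* for $\mathsf U$ and a *safety goal* for $\mathsf W$.
- Nature's goal is obtained by exchanging won with lost, and reach with safety.

Two $i$-goals, possibly from different path formulas, *oppose* each other if one belongs to the agent and the other to nature.

For a goal $g$, let $\mathrm{Win}_g$ be the set of classes where it is won. Let $T_g$ be $T_+$ if $g$ belongs to the agent, and $T_-$ otherwise. For $f:S\to[0,1]$, let $\Phi_gf$ equal $0$ where $g$ is won, $1$ where $g$ is lost, and $T_gf$ where $g$ is active. The *risk* $u_g$ is the greatest fixed point of $\Phi_g$ for a reach goal, and the least for a safety goal. Put $\rho_g=T_gu_g$.

Thus $u_g=\rho_g$ wherever $g$ is active. The following characterization is standard.

**Proposition 5.** *If $g$ and $\bar g$ are the agent's and nature's goals for $\theta$, then $\mathrm{val}_i(\theta,s)=1-\rho_g(s)=\rho_{\bar g}(s)$.*

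*Proof.* Let $v$ be the value of the variant of $\theta$ that includes the current class. Splitting off the first round and continuing with nearly optimal strategies gives $\mathrm{val}_i(\theta,\cdot)=T_-v$ and $v=\Phi_{\bar g}v$.

Let $f$ be any fixed point of $\Phi_{\bar g}$, and freeze the play once $g$ is not active. By conceding at most $\varepsilon2^{-k}$ in round $k\ge1$, nature can keep the expectation of $f$ at most $f(s_0)+\varepsilon$. Then $g$ is won with probability at most $f(s_0)+\varepsilon$. Likewise, the agent can keep the expectation at least $f(s_0)-\varepsilon$, and then $g$ is never lost with at least that probability.

Hence $v$ is the least fixed point for $\mathsf U$ and the greatest for $\mathsf W$, that is, $v=u_{\bar g}$. Finally, (1) gives $u_g=1-u_{\bar g}$ and $\rho_g=1-\rho_{\bar g}$. ∎

## 3 Tableaux

Our tableaux are finite sets of nodes annotated with real numbers. This section defines them and extracts one of polynomial size from any model.

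### 3.1 Definition of tableaux

Fix a formula $\varphi_0$. We consider only the agents occurring in it, and may assume that there is at least one. Let $\Sigma$ be the least subformula-closed set that contains:

- the formula $\varphi_0$;
- $Kh_i^{\ge1}(\bot\,\mathsf U\,\top)$ and $Kh_i^{>0}(\bot\,\mathsf U\,\bot)$ for each agent $i$;
- $K_i\varphi$ and $K_i\psi$ whenever it contains a $Kh_i$-formula with arguments $\varphi,\psi$.

Let $m=|\Sigma|$, which is linear in the number of subformulas of $\varphi_0$. From now on, $i$-goals come from the $Kh_i$-formulas in $\Sigma$.

A *claim* $(g,B)$ holds at a class $s$ if $\rho_g(s)\in B$. By Proposition 5, the $Kh_i$-formulas in $\Sigma$ and their negations are claims, and we consider only these:

| Formula | Claim if true | Claim if false |
|---|---|---|
| $Kh_i^{\ge q}\theta$ | $(g,[0,1-q])$ | $(\bar g,[0,q))$ |
| $Kh_i^{>q}\theta$ | $(g,[0,1-q))$ | $(\bar g,[0,q])$ |

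In every case $0\in B$ and $1\notin B$. Claims oppose each other if their goals do.

The agent's goal for $\bot\,\mathsf U\,\top$ and nature's goal for $\bot\,\mathsf U\,\bot$ are won everywhere. We call these goals, and their claims with $B=\{0\}$, *trivial*. They ensure that each side has a claim at every class.

An *$i$-view* is a truth assignment to the formulas of $\Sigma$ that begin with $K_i$ or $Kh_i$. We identify it with the corresponding conjunction. A view determines a set of claims, and determines whether each $i$-goal is won, lost or active.

**Definition 6 (Nodes).** A *node* $n$ for agent $i$ consists of an $i$-view $H_n$ and a set of $i$-goals that it *carries*. Each carried goal $g$ is active in $H_n$ and has a number $\xi_n(g)\in[0,1)$. A node carries no goal, one goal, or two opposing safety goals. Put
$$[g]_n=\begin{cases}0&\text{if } g \text{ is won in } H_n,\\ \xi_n(g)&\text{if } n\text{ carries }g,\\ 1&\text{otherwise.}\end{cases}$$
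For a distribution $\pi$ on nodes for $i$, put $[g]_\pi=\sum_n\pi(n)[g]_n$.

The number $[g]_n$ is the upper bound that $n$ promises on the risk of $g$.

Let $\chi^\flat$ be the epistemic formula obtained from $\chi$ by replacing each outermost formula $\alpha=Kh_i^{\rhd q}\theta$ with $K_ip_\alpha$, for a fresh letter $p_\alpha$. Let $D$ be the largest modal depth of any $\chi^\flat$ with $\chi\in\Sigma$.

Given a set of *permitted* pairs of opposing claims, let $\mathrm{Ok}_0$ be the $\flat$-translation of the statement that all trivial claims hold and that any two opposing claims that hold form a permitted pair. Put $\mathrm{Ok}_{k+1}=\bigwedge_iK_i\mathrm{Ok}_k$. Thus $\mathrm{Ok}_D$ says that $\mathrm{Ok}_0$ holds within $D$ epistemic steps.

**Definition 7 (Tableaux).** A *tableau* for $\varphi_0$ is a finite, linearly ordered family of nodes together with a set of permitted pairs, such that the following hold.

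- **(T1)** The formula $\varphi_0^\flat\wedge\mathrm{Ok}_D$ and each formula $H_n^\flat\wedge\mathrm{Ok}_D$ are satisfiable in multi-agent S5.
- **(T2)** For each permitted pair $(g,B),(h,B')$, there is a distribution $\pi$ with $[g]_\pi\in B$ and $[h]_\pi\in B'$.
- **(T3)** Suppose that $n$ carries $g$, and that $(h,B)$ is a claim of $H_n$ with $h$ opposing $g$. Then there is a distribution $\pi$ with $[g]_\pi\le\xi_n(g)$ and $[h]_\pi\le\sup B$. If $g$ is a reach goal, $\pi$ must give positive weight to some node that precedes $n$ or does not carry $g$.

The tableau is *exact* if (T3) holds with $[h]_\pi\in B$ in place of $[h]_\pi\le\sup B$.

### 3.2 Soundness

Fix a model $M$ in which $\varphi_0$ holds at some state. We construct nodes for each agent $i$ separately. Call a goal $g$ *live* if $u_g$ is not constantly $1$. If a claim about $g$ holds somewhere, then $g$ is live.

**Lemma 8.** *If $g$ is live, then $\inf u_g=0$. If $g$ is a live reach goal, then $\mathrm{Win}_g\ne\emptyset$.*

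*Proof.* Both statements are clear if $\mathrm{Win}_g\neq\emptyset$. Otherwise the constant $1$ is a fixed point of $\Phi_g$, so a live $g$ must be a safety goal. Let $x=\inf u_g<1$. By (1), the function $(u_g-x)/(1-x)$ is a fixed point of $\Phi_g$, and so it is at least $u_g$. Its infimum is $0$, whence $x=0$. ∎

The next lemma limits how well a reach goal and opposing goals can do at the same time.

**Lemma 9.** *Let $g$ be a reach goal, let $c\in[0,1]$, and let $J$ be a set of goals opposing $g$. For each $h\in J$, let $b_h\in(0,1]$ satisfy $u_h\ge b_h$ on $\mathrm{Win}_g$. Suppose that whenever $h\in J$, $s\in\mathrm{Win}_h$ and $u_g(s)<c$, there is $k\in J$ with $\rho_k(s)=0$. Then*
$$\rho_g\ge c\,(1-\rho_h/b_h)\quad\text{for all }h\in J.$$

*Proof.* Put $f_h=c(1-u_h/b_h)$. By (1), $T_gf_h=c(1-\rho_h/b_h)$. Let $f:S\to[0,1]$ be the pointwise maximum of $u_g$ and all the $f_h$. We show that $f\le\Phi_gf$.

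If $f(s)=u_g(s)$, then $f(s)=\Phi_gu_g(s)\le\Phi_gf(s)$. Otherwise $f(s)=f_h(s)>u_g(s)\ge0$ for some $h\in J$. Now $f_h\le0$ wherever $g$ is won or $h$ is lost, and $u_g=1$ wherever $g$ is lost. So at $s$ the goal $g$ is active, and $h$ is active or won.

- If $h$ is active, then $u_h(s)=\rho_h(s)$, so $f(s)=T_gf_h(s)\le T_gf(s)$.
- If $h$ is won, then $f(s)=c>u_g(s)$. Take $k\in J$ with $\rho_k(s)=0$. Then $f(s)=c=T_gf_k(s)\le T_gf(s)$.

Since $u_g$ is the greatest fixed point, it follows that $f\le u_g$. Hence $T_gf_h\le T_gu_g=\rho_g$. ∎

For opposing goals $g,h$, put
$$e(g,h)=\inf\{u_g(s):s\in\mathrm{Win}_h\},\qquad\text{where }\inf\emptyset=1.$$
If $g$ is a reach goal and $e(h,g)>0$, then Lemma 9 with $J=\{h\}$ and $c=e(g,h)$ gives
$$\rho_g\ \ge\ e(g,h)\left(1-\frac{\rho_h}{e(h,g)}\right).\tag{2}$$

For a view $H$ that occurs in $M$, let $u_g(H)$ be the infimum of $u_g$ over the classes with view $H$. Call $H$ *optimal for $(g,h)$* if $h$ is won in $H$ and $u_g(H)=e(g,h)$. There are finitely many views, so an optimal one exists whenever $\mathrm{Win}_h\ne\emptyset$.

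A goal $k$ opposing $g$ *blocks $g$ in $H$* if $(k,\{0\})$ is a claim of $H$ and $e(k,g)>0$. Such a claim leaves no room for a move to a class where $g$ is won. We show that optimal views can be chosen so that blocking is not circular.

**Lemma 10.** *Let $g$ be a reach goal. The opposing goals $h$ with $e(g,h)<1$ can be listed as $h_1,\dots,h_l$, with views $H_j$ optimal for $(g,h_j)$, so that for each $j$ either $g$ is won in $H_j$ or every goal that blocks $g$ in $H_j$ is among $h_1,\dots,h_{j-1}$.*

*Proof.* Extend the list for as long as possible, and let $J$ be the set of all opposing goals that remain unlisted. Suppose that $e(g,h)<1$ for some $h\in J$, and put $e^*=\min_{h\in J}e(g,h)$. Choose $c\in(e^*,1]$ such that no $u_g(H)$ lies strictly between $e^*$ and $c$.

Consider any $h\in J$ and $s\in\mathrm{Win}_h$ with $u_g(s)<c$. The view $H$ of $s$ satisfies
$$u_g(H)\le e^*\le e(g,h)\le u_g(H),$$
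so it is optimal for $(g,h)$ and $e(g,h)<1$. Since the list cannot be extended, $g$ is not won in $H$, and some $k\in J$ blocks $g$ in $H$. Thus $\rho_k(s)=0$ and $e(k,g)>0$. As $u_g(s)<1$, the goal $g$ is active at $s$.

Therefore Lemma 9 applies to $\{k\in J:e(k,g)>0\}$ with $b_k=e(k,g)$. For each class $s$ as above, it gives $u_g(s)=\rho_g(s)\ge c$. But such a class exists because $e^*<c$, a contradiction. ∎

We now define two kinds of nodes.

*First kind.* For each ordered pair $(g,h)$ of opposing goals with $\mathrm{Win}_h\ne\emptyset$, create a node $n(g,h)$ whose view is optimal for $(g,h)$. Use the view from Lemma 10 when that lemma provides one. The node carries $g$, with number $e(g,h)$, if $g$ is active in the view and $e(g,h)<1$. Otherwise it carries nothing. Then
$$[g]_{n(g,h)}\le e(g,h),\qquad[h]_{n(g,h)}=0.\tag{3}$$
If $h$ is live but $\mathrm{Win}_h=\emptyset$, let $n(g,h)$ be another name for $n(h,k)$, where $k$ is the trivial goal opposing $h$. Then (3) still holds, since $e(g,h)=1$ and, by Lemma 8, $e(h,k)=0$.

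*Second kind.* For a safety goal $g$ and an opposing claim $d$ that holds somewhere, put
$$\kappa(g,d)=\inf\{\rho_g(s):d\text{ holds at }s\}.$$
For a view $H$ occurring in $M$, let $\hat u_g(H)$ be $0$ if $g$ is won in $H$, and $1$ if it is lost. If $g$ is active, let $\hat u_g(H)$ be the maximum of $\kappa(g,d)$ over the claims $d$ of $H$ that oppose $g$. Then $\hat u_g(H)\le u_g(s)$ for every class $s$ with view $H$. Moreover, $\hat u_g$ takes at most $2m+2$ values.

For each pair $g,h$ of opposing safety goals, and each value taken by $(\hat u_g,\hat u_h)$, create one node $n$ whose view has that value. It carries those of $g,h$ that are active and have value below $1$, with these values as their numbers. Thus $[g]_n=\hat u_g(H_n)$ and $[h]_n=\hat u_h(H_n)$.

There are $O(m^4)$ nodes in total. Order them so that, for each reach goal $g$, the nodes $n(g,h_1),\dots,n(g,h_l)$ appear in the order of Lemma 10.

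**Lemma 11.** *Let $g,h$ be live opposing goals, and let $s$ be a class. There is a distribution $\pi$ with $[g]_\pi\le\rho_g(s)$ and $[h]_\pi\le\rho_h(s)$. If $g$ is a reach goal, we can take*
$$\pi=(1-t)\,n(g,h)+t\,n(h,g)\quad\text{for some }t\in[0,1].\tag{4}$$

*Proof.* Suppose that $g$ is a reach goal. If $e(h,g)=0$, take $t=1$. Otherwise take $t=\min\{1,\rho_h(s)/e(h,g)\}$. The required inequalities follow from (2) and (3). The case in which $h$ is a reach goal is symmetric.

Now suppose that both are safety goals, with $g$ belonging to the agent. Given $\varepsilon>0$, choose an available action $a$ such that $\mu(u_g)\le\rho_g(s)+\varepsilon$ for all $\mu\in R_a(s)$. By the definition of $T_-$, some such $\mu$ also has $\mu(u_h)\le\rho_h(s)+\varepsilon$.

Move the weight that $\mu$ gives to each class onto the node of the second kind with the same value of $(\hat u_g,\hat u_h)$. The resulting distribution satisfies both inequalities up to $\varepsilon$. The distributions on the nodes form a compact set, so we can take a limit point as $\varepsilon\to0$. ∎

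**Theorem 12 (Soundness).** *If $\varphi_0$ is satisfiable, it has a tableau with $O(m^4)$ nodes. If it is finitely satisfiable, it has an exact tableau with $O(m^4)$ nodes.*

*Proof.* Take the nodes above. Permit the pairs of opposing claims that hold together at some class of $M$. Interpreting each $p_\alpha$ by the extension of $\alpha$ in $M$ gives (T1). Lemma 11 gives (T2).

For (T3), let $n$ carry $g$, and let $(h,B)$ be an opposing claim of $H_n$. For both kinds of node, the construction provides classes $s_1,s_2,\dots$ at which $(h,B)$ holds and for which $\lim_j\rho_g(s_j)\le\xi_n(g)<1$. In particular, $g$ and $h$ are live. Apply Lemma 11 to each $s_j$ and take a limit point $\pi$. Then $[g]_\pi\le\xi_n(g)$ and $[h]_\pi\le\sup B$. If $M$ is finite, the sequence can be taken constant, and then $[h]_\pi\in B$.

It remains to check the last clause of (T3). Let $g$ be a reach goal. Then $n=n(g,h_j)$ for some $j$, and $\pi$ has the form (4). By Lemma 8, $\mathrm{Win}_g\ne\emptyset$. So $g$ is won at $n(h,g)$, and that node does not carry $g$. There are three cases.

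- If $t>0$, the clause holds.
- If $t=0$, and either $e(h,g)=0$ or $B\ne\{0\}$, replace $t$ by a small positive number. This does not increase $[g]_\pi$, and it gives $[h]_\pi\le t\,e(h,g)\in B$.
- Otherwise $t=0$ and $h$ blocks $g$ in $H_n$. By Lemma 10, $h$ is among $h_1,\dots,h_{j-1}$. So $\pi$ is concentrated on a node that precedes $n$. ∎

## 4 Completeness and complexity

### 4.1 Completeness

Fix a tableau, together with distributions witnessing (T2) and (T3). Put $E=\{0\}$ if the tableau is exact, using exact witnesses in that case. Otherwise put $E=\{1,\frac12,\frac13,\dots\}$.

We build a model in which the actions at a class form a matrix. Each row serves one bound on a risk of the agent, and each column serves one bound on a risk of nature. An entry therefore has only two bounds to respect.

**Definition 13 (Induced model).** For each node $n$ and each $\varepsilon\in E$, take a finite pointed S5 model of $H_n^\flat\wedge\mathrm{Ok}_D$, and call its point $n^\varepsilon$. Take one more for $\varphi_0^\flat\wedge\mathrm{Ok}_D$. These exist by (T1) and the finite model property of S5 [10]. Let $N$ be their disjoint union.

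If $n$ is a node for $i$, we also write $n^\varepsilon$ for the $\sim_i$-class of that point. Put $[g]_{n^\varepsilon}=[g]_n+\varepsilon$ if $n$ carries $g$, and $[g]_{n^\varepsilon}=[g]_n$ otherwise. Extend this linearly to distributions. For $\delta\in E$, let $\pi^\delta$ be the distribution that gives weight $\pi(n)$ to $n^\delta$. Then $[g]_{\pi^\delta}\le[g]_\pi+\delta$.

The *label* of a $\sim_i$-class is the $i$-view $H$ such that $H^\flat$ holds there in $N$. The class is *regular* if its label contains the trivial claims and all its pairs of opposing claims are permitted. Each $n^\varepsilon$ is regular, with label $H_n$. Give each irregular class one action, which stays in the class. At a regular class $s$, proceed as follows.

1. **Demands.** The demands of $s$ are the claims of its label. If $s=n^\varepsilon$, there is also a *carried demand* $(g,[0,\xi_n(g)+\varepsilon/2])$ for each goal $g$ carried by $n$.

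2. **Distributions.** For each two opposing demands $(g,B),(h,B')$ that are not both carried, fix a distribution $\pi$ with $[g]_\pi\in B$ and $[h]_\pi\in B'$. If neither is carried, use (T2). If $(g,B)$ is carried, use
$$\pi=(1-\varepsilon/2)\,\pi_1+(\varepsilon/2)\,\pi_0.\tag{5}$$
Here $\pi_1$ comes from (T3), and $\pi_0$ comes from (T2) for $(h,B')$ and the opposing trivial claim. We have $[h]_\pi\in B'$, by exactness if $\varepsilon=0$ and by the positive weight of $\pi_0$ otherwise.

3. **Bids.** Each demand for a goal $g$ makes numerical *bids* for $g$.
   - A carried demand bids $\xi_n(g)+\varepsilon$.
   - A claim $(g,[0,r])$ bids $r+\delta$ for every $\delta\in E$.
   - A claim $(g,[0,r))$ bids one number below $r$ that exceeds the finitely many values $[g]_\pi$ fixed for it in step 2.

   Each bid is at least every value $[g]_\pi$ fixed for its demand. If $E\ne\{0\}$, it is strictly greater.

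4. **Matrix.** The rows are the bids for the agent's goals, and the columns are the bids for nature's goals. Consider a row bid $x$ for $g$ and a column bid $y$ for $h$. If both demands are carried, the entry is the point mass on $n^\varepsilon=s$. Otherwise it is $\pi^\delta$, where $\pi$ comes from step 2 and $\delta\in E$ is so small that $[g]_\pi+\delta\le x$ and $[h]_\pi+\delta\le y$.

For each row, add a fresh action $a$ to $A_i$. Let $R_a(w)$ be the set of entries of that row for $w\in s$, and empty elsewhere. This defines the induced model $M$.

Let $x$ be a bid for $g$ at $s$, and let $L_x$ be the set of entries in its row or column. For every bounded $f$,
$$T_gf(s)\le\sup_{\mu\in L_x}\mu(f),\qquad\text{and}\qquad[g]_\mu\le x\ \text{ for all }\mu\in L_x.\tag{6}$$
The first inequality holds for a row because the agent can choose that row. It holds for a column because every row has an entry in that column. The second is step 4.

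Risks are now computed in the induced model.

**Proposition 14.** *Let $g$ be an $i$-goal. Suppose that, for every node $n$ for $i$ and every $\varepsilon\in E$, the goal $g$ is won, lost or active at $n^\varepsilon$ as prescribed by $H_n$. Then every claim about $g$ in the label of a regular class holds at that class.*

*Proof.* We first show that
$$u_g(n^\varepsilon)\le[g]_{n^\varepsilon}\quad\text{for all }n\text{ and }\varepsilon.\tag{7}$$
This is immediate if $n$ does not carry $g$.

Suppose that $g$ is a safety goal. Let $f(n^\varepsilon)=\min\{u_g(n^\varepsilon),[g]_{n^\varepsilon}\}$, and let $f=u_g$ at the other classes. Then $\Phi_gf\le\Phi_gu_g=u_g$. Also $\Phi_gf(n^\varepsilon)\le[g]_{n^\varepsilon}$. This is immediate if $n$ does not carry $g$, and otherwise follows from (6) for the carried bid. Hence $\Phi_gf\le f$. Since $u_g$ is the least fixed point, $u_g\le f$, which gives (7).

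Suppose that $g$ is a reach goal. Put
$$\Delta(n)=\sup_{\varepsilon\in E}\max\{0,\ u_g(n^\varepsilon)-[g]_{n^\varepsilon}\},\qquad\Delta^*=\max_n\Delta(n).$$
Assume that $\Delta^*>0$, and let $n$ be the first node with $\Delta(n)=\Delta^*$. It carries $g$, and hence no other goal.

Each of the finitely many distributions given by (T3) for $n$ and $g$ puts positive weight on a node $n'$ with $\Delta(n')<\Delta^*$. So there is $\eta>0$ such that $\Delta$ has expectation at most $\Delta^*-2\eta$ under each of them. Under each mixture (5), its expectation is at most $\Delta^*-\eta$, independently of $\varepsilon$.

All entries in the row or column of the carried bid at $n^\varepsilon$ come from such mixtures. Since $g$ is active there, (6) gives
$$u_g(n^\varepsilon)=T_gu_g(n^\varepsilon)\le[g]_{n^\varepsilon}+\Delta^*-\eta$$
for all $\varepsilon\in E$. This contradicts $\Delta(n)=\Delta^*$ and proves (7).

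Finally, let $(g,B)$ be in the label of a regular class $s$. By (6) and (7), $\rho_g(s)$ is at most every bid of this claim. The infimum of these bids lies in $B$. ∎

**Lemma 15 (Truth lemma).** *Let $\chi\in\Sigma$, and let $d$ be the modal depth of $\chi^\flat$. If $w$ is within $D-d$ epistemic steps of the point of its component, then $M,w\models\chi$ iff $N,w\models\chi^\flat$.*

*Proof.* We use induction on the length of $\chi$. The cases of letters, Boolean connectives and $K_i$ are immediate.

Let $\chi$ be a $Kh_i$-formula with arguments $\varphi,\psi$. The formulas $K_i\varphi$ and $K_i\psi$ are shorter, so the induction hypothesis applies to them at every point $n^\varepsilon$. Hence both goals of $\chi$ satisfy the hypothesis of Proposition 14.

The class $[w]^i$ is regular, since $\mathrm{Ok}_0$ holds at $w$ in $N$. Its label contains the claim expressing $\chi$ if $N,w\models\chi^\flat$, and the claim expressing $\neg\chi$ otherwise. By Proposition 14, that claim holds in $M$. ∎

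Apply the lemma at the point of the component for $\varphi_0$. If $E=\{0\}$, there are finitely many components and bids. This proves the following.

**Theorem 16 (Completeness).** *If $\varphi_0$ has a tableau, it is satisfiable. If it has an exact tableau, it has a model with finitely many states, actions and distributions.*

### 4.2 Complexity

We use the following known facts.

- Satisfiability in multi-agent S5 is decidable in space polynomial in the number of distinct subformulas. It is PSPACE-hard for two agents. For one agent, linearly many states suffice for a model [10].
- The existential theory of the reals is decidable in PSPACE [3].

**Theorem 17.** *For two or more agents, satisfiability and finite satisfiability of the logic of Section 2 are PSPACE-complete. For one agent, both are in ∃ℝ.*

*Proof.* By Theorems 12 and 16, it suffices to decide whether there is a tableau, or an exact tableau, with $O(m^4)$ nodes. Guess the views, the carried goals, the order and the permitted pairs. This takes polynomially many bits.

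The formulas in (T1) have polynomially many distinct subformulas, so (T1) can be checked in polynomial space. Conditions (T2) and (T3) form an existential sentence over the reals, of polynomial size. Its unknowns are the numbers $\xi_n(g)$ and the weights of the distributions. Since NPSPACE equals PSPACE, the upper bound follows. Hardness is inherited from S5 with two agents, which has the finite model property.

For one agent, also guess small models for (T1). The discrete guesses can then be verified in polynomial time, so they can be encoded by Boolean variables in the existential sentence. ∎

**Theorem 18.** *For one agent, satisfiability and finite satisfiability of the reachability fragment are NP-complete.*

*Proof.* Hardness is inherited from propositional logic.

In this fragment the agent has no safety goals, so Section 3.2 creates no nodes of the second kind. The only goal $h$ of nature with $\mathrm{Win}_h\neq\emptyset$ is the trivial one. For a live goal $g$ of the agent, we can therefore choose the view of $n(g,h)$ to be one in which $g$ is won. Hence it suffices to consider tableaux in which no node carries a goal of the agent.

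In such a tableau, $[g]_n\in\{0,1\}$ for each goal $g$ of the agent. Each instance of (T2) or (T3) then asks for a distribution $\pi$ with two properties:

- the nodes where $g$ is won have total weight $t$ in a given interval with rational endpoints;
- $[h]_\pi\le z$ or $[h]_\pi<z$, where $z$ is a rational or an unknown $\xi_n(h)$.

Among the nodes where $g$ is won, we can move all weight to one that minimizes $[h]_n$, and we can do the same among the other nodes. So at most two nodes are needed, and we guess them.

Now $[h]_\pi-z$ is affine in $t$. Whether a suitable $t$ exists depends only on the signs of this expression at the endpoints of the interval. At these endpoints it is linear in the unknowns, with rational coefficients. We guess the signs and solve the resulting linear system in polynomial time. ∎

We turn to PATL. A *finite two-player concurrent stochastic game* has finitely many labelled states, each with a finite matrix of distributions on states. Players 1 and 2 simultaneously choose a row and a column, and may randomize.

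*Two-player PATL* is built from letters, Boolean connectives and formulas $\langle\!\langle j\rangle\!\rangle^{\rhd q}\theta$. Here $j\in\{1,2\}$, and $\theta$ applies next, until or weak until, in their usual meaning and without step bounds, to formulas of the logic. The formula $\langle\!\langle j\rangle\!\rangle^{\rhd q}\theta$ holds if the value of $\theta$ for player $j$ is $\rhd q$. Eventually, always and release are definable.

These games are determined. The values of until and weak until are, respectively, the least and greatest solutions of the one-step equations given by the matrix-game value [8].

**Theorem 19.** *Satisfiability of two-player PATL over finite concurrent stochastic games is in ∃ℝ. A formula with $m$ subformulas that is satisfiable in such a game is satisfiable in one with $O(m^4)$ states and $O(m)$ moves per player at each state.*

*Proof.* By determinacy, the value of $\theta$ for player 2 is one minus the value of $\neg\theta$ for player 1. Negation preserves next and exchanges until with weak until, after a Boolean change of arguments. So the input translates into a one-agent formula $\varphi_0$ with $O(m)$ subformulas.

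A game $G$ gives a finite model $M_G$ in which $\sim$ is the identity. Its actions are the mixed moves of player 1, and the distributions of an action are those produced by the columns. In $M_G$, the operator $T_-$ is the matrix-game value. By Proposition 5 and [8], the input holds at a state of $G$ iff $\varphi_0$ holds there in $M_G$.

If the input is satisfiable, the proof of Theorem 12 thus yields an exact tableau in which the formulas of (T1) have one-point models.

Conversely, take such a tableau and apply Definition 13 with these one-point models. Read the resulting matrices as a concurrent game $G$, which has the stated size. Property (6) holds in $M_G$, because each row is a mixed move and each column is a reply to every mixed move. Proposition 14 and Lemma 15 use the operators $T_g$ of the induced model only through (6) and monotonicity. Hence $M_G$ satisfies $\varphi_0$.

The existence of such a tableau is in ∃ℝ, as in Theorem 17. ∎

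## 5 Undecidability without an adversary

A one-agent model is a *Markov decision process* (MDP) if $\sim$ is the identity and each $R_a(w)$ has at most one element. Nature then has no choices, so one distribution must respect many bounds at once.

We show that the fragment of Theorem 18 becomes undecidable. The ideas of storing counters as extreme points of a convex set, and of updating them by two-step constraints, are due to Chodil and Kučera [6]. Here these constraints have to be expressed using only optimal reachability probabilities.

Fix a deterministic two-counter machine, started with zero counters at a non-final instruction, with final instructions *accept* and *reject*. By the simulation of Turing machines in [15], no decidable set separates the machines that accept from those that reject. We encode counter values $k_1,k_2$ by
$$(x_1,z_1,x_2,z_2)=(2^{-k_1},4^{-k_1},2^{-k_2},4^{-k_2}).$$
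For a counter $c$, let $\mathrm{Zero}_c$ be the condition $x_c=z_c=1$. Let $\mathrm{Pos}_c$ be the condition $x_c\le\frac12,\ z_c\le\frac14$. Let $D_c$ be the diagonal matrix that doubles $x_c$ and quadruples $z_c$.

We define finitely many *locations* $\gamma$. Each has a box $B_\gamma\subseteq[0,1]^4$ and three *calls*. Call $j$ consists of a diagonal matrix $L_{\gamma,j}$ and a set $N_{\gamma,j}$ of target locations.

- Each counter $c$ has two *check locations*, with boxes $\mathrm{Zero}_c$ and $\mathrm{Pos}_c$. All their calls target these two locations. The matrix is the identity at the first and $D_c$ at the second.
- Each instruction other than *reject* has four *program locations*, whose boxes impose Zero or Pos on each counter. The first call targets the locations of the next instruction, where *accept* is followed by itself. Its matrix is $D_c^{-1}$ for an increment, $D_c$ for a decrement, and the identity otherwise. The other two calls have the identity matrix and target the check locations of counters 1 and 2, respectively.

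Let $\gamma_0$ be the location of the initial configuration. A *solution* is a family of compact convex sets $Q_\gamma\subseteq B_\gamma$ such that $Q_{\gamma_0}\ne\emptyset$ and, for all $\gamma$ and $j$,
$$L_{\gamma,j}Q_\gamma\subseteq\operatorname{conv}\bigcup_{\gamma'\in N_{\gamma,j}}Q_{\gamma'}.$$

**Lemma 20.** *If the machine rejects, there is no solution.*

*Proof.* Suppose that there is one. Let $\delta$ be the least nonnegative upper bound of the convex function $x_c^2-z_c$ on the two check sets of $c$. This function vanishes on $\mathrm{Zero}_c$, and $D_c$ multiplies it by 4. So $\delta\le\delta/4$, whence $\delta=0$. By their second and third calls, all program sets therefore lie in the convex set $\{z_1\ge x_1^2,\ z_2\ge x_2^2\}$.

Every encoding of counter values is an extreme point of this set. If it lies in the convex hull of some program sets, it thus lies in one of them. By induction along the run, the encoding of each configuration lies in the set of its location. This is impossible, because *reject* has no location. ∎

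**Lemma 21.** *One can compute a formula $\chi$ of the reachability fragment such that:*

1. *if $\chi$ holds in an MDP, there is a solution;*
2. *if the machine accepts, $\chi$ holds in an MDP with finitely many states and actions.*

*Proof.* Write $F(\varphi)$ for the supremum probability of reaching $\varphi$, counting the current state. The fragment can compare $F(\varphi)$ with rationals. In particular, $F(\neg\Psi)\le0$ says that $\Psi$ holds at all reachable states. If $\mu$ is the subdistribution of the first visit to some set of states, under some strategy from $s$, then composing strategies gives
$$F(\varphi)(s)\ge\mu(F(\varphi)).\tag{8}$$

*The formula.* We use letters for three *levels* $\ell\in\mathbb Z_3$ and for *colours*. There are marker colours $(k,+)$ and $(k,-)$ for $1\le k\le4$, and working colours $(\gamma,j)$ for $1\le j\le3$. Let $C_j$ be the set of working colours with second component $j$, and let $C_0=\emptyset$.

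The formula $\Psi$ says that a state has either exactly one level and one colour, or neither. It says that a working state of level $\ell$ satisfies $F(\text{level }\ell+1)=\frac12$. It also imposes finitely many tests.

A *test* for $\gamma$ consists of an index $j\in\{0,1,2,3\}$, rational functions $\alpha,\beta$ from colours to $[\frac12,1]$, and a rational $r$. For each test and each level $\ell$ we take a fresh letter $p$, and $\Psi$ requires:

- $F(p)\le r$ at working states of level $\ell$ with location $\gamma$;
- $F(p)\ge\alpha(\lambda)$ at states of level $\ell+1$ with colour $\lambda\notin C_j$;
- $F(p)\ge\beta(\lambda)$ at states of level $\ell+2$ with colour $\lambda$.

Informally, let $\nu(\lambda)$ be the probability of colour $\lambda$ at the next level. Let $\nu_j(\lambda)$ be the probability of a colour in $C_j$ followed by colour $\lambda$. Both are conditional on reaching the levels concerned. The test is designed to express
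$$\tfrac12\sum_{\lambda\notin C_j}\alpha(\lambda)\nu(\lambda)+\tfrac14\sum_\lambda\beta(\lambda)\nu_j(\lambda)\le r.\tag{9}$$
Put $v_k=7\nu(k,+)$. We choose the tests for $\gamma$ so that together they state, for $1\le k\le4$ and $1\le j\le3$,
$$\nu(k,+)+\nu(k,-)=\tfrac17,\qquad\nu(N_{\gamma,j}\times\{j\})=\tfrac17,\qquad v\in B_\gamma,\tag{10}$$
$$49\,\nu_j(k,+)=(L_{\gamma,j}v)_k.\tag{11}$$

This choice is possible. Since $\nu$ has mass 1, scaling and shifting coefficients puts any non-strict rational linear inequality on $\nu$ into the form (9) with $j=0$. This covers (10). Given (10), $\nu$ has mass $\frac67$ outside $C_j$, and $\nu_j$ has mass $\frac17$. So the same operation covers the two inequalities that make up (11).

Let $\chi$ say that the current state has level 0 and colour $(\gamma_0,1)$, and that $F(\neg\Psi)\le0$.

*Proof of 1.* At each reachable working state $s$, choose strategies whose first-visit subdistributions $\mu_n$ on the next level have mass tending to $\frac12$. Passing to a subsequence, let the colour marginals of $2\mu_n$ converge to a distribution $\nu^s$. Once all the $\nu^s$ are fixed, pass to further subsequences so that the limits
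$$\nu_j^s=\lim_n\sum_{t\text{ with colour in }C_j}2\mu_n(t)\,\nu^t$$
exist. Applying (8) first at the states $t$ and then at $s$ shows that $\nu^s$ and $\nu^s_j$ satisfy (9) for each test of the location of $s$. Hence they satisfy (10) and (11).

Put $v^s_k=7\nu^s(k,+)$. Let $Q_\gamma$ be the closed convex hull of the vectors $v^s$ of the reachable working states with location $\gamma$. Then $Q_\gamma\subseteq B_\gamma$ and $Q_{\gamma_0}\neq\emptyset$. For such a state $s$, equation (11) gives
$$L_{\gamma,j}v^s=\lim_n\sum_{t\text{ with colour in }C_j}14\,\mu_n(t)\,v^t.$$
By (10), the total weight in this sum tends to 1, and the weight of the locations outside $N_{\gamma,j}$ tends to 0. So $L_{\gamma,j}v^s$ lies in the compact set $\operatorname{conv}\bigcup_{\gamma'\in N_{\gamma,j}}Q_{\gamma'}$. By linearity and continuity, the sets $Q_\gamma$ form a solution.

*Proof of 2.* Start from the pair $(\gamma_0,(1,1,1,1))$ and follow all calls. Each time, apply the matrix and choose the target location whose box contains the new vector. Since the machine accepts and checks never increase a counter, only finitely many pairs $(\gamma,v)$ arise.

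Take a working state for each such pair, each index $1\le j\le3$ and each level. Take a marker state for each marker colour and each level. Add an absorbing state for each test letter $p$, satisfying only $p$, and an absorbing *sink* satisfying no letter. Every state with a level has an action that leads to the sink.

A working state with pair $(\gamma,v)$ has a *main action*. It leads to the sink with probability $\frac12$, and otherwise to the next level. There it gives weight $v_k/14$ to the marker $(k,+)$ and weight $(1-v_k)/14$ to the marker $(k,-)$. For each $j$, it gives weight $1/14$ to the result of call $j$, with index $j$.

For each requirement $F(p)\ge x$ that a test imposes on a state, add an action there. It leads to the $p$-state with probability $x$, and otherwise to the sink.

A main action reaches $p$ with probability at most $\frac12$, and every imposed lower bound is at least $\frac12$. So all these bounds hold with equality. At a tested state, and at its successors with colour in $C_j$, only the main action can lead to $p$. Hence $F(p)$ at the tested state equals the left side of (9). Since (10) and (11) hold by construction, all tests are satisfied. The other requirements of $\Psi$ are immediate. ∎

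By Lemmas 20 and 21, $\chi$ has a finite MDP model if the machine accepts, and no MDP model if it rejects. Inseparability gives the last theorem.

**Theorem 22.** *Over Markov decision processes, satisfiability and finite satisfiability of the reachability fragment are undecidable.*

A game in which both players cooperate is an MDP. So Theorem 19 fails once the coalition $\{1,2\}$ is allowed, even for reachability goals only.

## 6 Conclusion

Adding probability thresholds, intermediate constraints and safety goals to the multi-agent logic of strategically knowing how leaves satisfiability PSPACE-complete, over both arbitrary and finite models. Against an adversary, each transition has to respect only one bound for each side. This also makes two-player PATL decidable over finite concurrent games. Without the adversary, reachability alone is undecidable.

Our results do not cover step-bounded or general ω-regular goals, games with more than two players, or games in which every state is controlled by a single player. The exact complexity of two-player PATL, which lies between NP and ∃ℝ, also remains open.
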